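# Tight Round Bounds for Deterministic Searching in Totally Monotone Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

In a totally monotone array, the position of a plane's maximum never moves backward as the plane advances, and the same holds in every subarray. Aggarwal and Park [AP88] found the row maxima of such an $n\times n$ array in $\lg n$ rounds of $n$ comparisons. Their parallel algorithms lose a factor of $\lg n$ with each further dimension, and they asked whether this loss can be reduced.

We show that a deterministic $r$-round algorithm must read $\Omega(n^{1+1/r})$ entries of a two-dimensional Monge array, and $\Omega(n^{1+(d-1)/r})$ entries of a totally monotone array of fixed dimension $d$. In Valiant's comparison model, we then determine the deterministic number of rounds with $p\le n^2$ processors. For row maxima it is $\Theta(n/p+\lg n/\lg(2+p\lg n/n))$. For plane maxima in any fixed dimension it is $\Theta(\lg n/\lg(p/n))$, provided $p\ge n\lg^{c_d}n$ for a suitable constant $c_d$. The lower bounds also apply to PRAMs with oracle access to the array. The upper bounds count comparisons only.

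## 1 Introduction

### 1.1 Motivation

A two-dimensional array is *totally monotone* if a column that beats a column to its left in one row also beats it in all later rows. The row maxima of such an $n\times n$ array can be found with $O(n)$ comparisons [AKMSW87]. We ask how many of these comparisons must wait for one another.

The following example shows where the difficulty lies. Choose thresholds $\theta_1,\dots,\theta_{n-1}\in\{1,\dots,n+1\}$. For $1\le i\le n$, put $a(i,0)=0$ and

$$
a(i,j)=\begin{cases}(n+2)^j\,i & \text{if } i\ge\theta_j,\\ (n+2)^j\,(i-n-1)&\text{if } i<\theta_j.\end{cases}\qquad(1)
$$

For $j\ge1$, the difference $a(i+1,j)-a(i,j)$ is $(n+2)^j$ or $(n+2)^{j+1}$, so it is nondecreasing in $j$. This gives:

**Observation 1** *The array (1) satisfies the inverse Monge condition $a(i,j)+a(k,l)\ge a(i,l)+a(k,j)$ for $i<k$ and $j<l$, and so is totally monotone. The maximum of row $i$ is in column $0$ exactly when $i<\min_j\theta_j$.*

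An entry of this array reveals a single bit about a single threshold. Comparing different columns reveals nothing more.

### 1.2 Previous Results

Aggarwal and Park gave three bounds for row maxima that concern us [AP88, Proposition 12, Observations 13 and 15]:

- $\lg n$ rounds of $n$ comparisons in Valiant's model [Va75];
- $O(\lg n)$ time on a CRCW-PRAM with $n$ processors;
- $O((1/\epsilon)\lg(1/\epsilon))$ time on a CRCW-PRAM with $n^{1+\epsilon}$ processors.

For plane maxima, their Observation 16 multiplies the time by $\lg n$, and they left open whether this can be improved. In $d$ dimensions their method takes $O(\lg^{d-1}n)$ steps. Wider branching changes the base of the logarithm but not the exponent.

Atallah and Kosaraju [AK92] later found row maxima in $O(\lg n)$ time with $n$ EREW processors. Bradford, Fleischer, and Smid [BFS95] obtained polylogarithmic time with $O(n\sqrt{\lg n})$ work. Ding [Di26] recently obtained $O(n)$ work and $O(\lg n)$ span in the binary fork-join model. With randomization, Raman and Vishkin [RV94] achieve $O(\lg\lg n)$ CRCW time and linear work. Kenneth-Mordoch and Krauthgamer [KK25] search monotone matrices in $r$ rounds with $O(rn^{1+1/r})$ probes.

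For $n$ processors, the best earlier lower bound we know is the $\Omega(\lg\lg n)$ bound for finding a single maximum [Va75]. Ding's span bound for row maxima comes from the cost of forking and does not limit rounds.

The closest earlier argument is [Di26, Proposition 3.2]. It shows that finding an approximate median with linearly many threshold queries takes logarithmically many rounds. Ding points out that matrix searching allows additional comparisons, which that bound does not cover. Our adversaries narrow an interval in the same way as Ding's. Observation 1 and Lemma 4 make this strategy apply to array-searching.

### 1.3 Main Results of this Paper

Section 2 proves the lower bounds. They show that the first two bounds above can be improved by at most a factor of $O(\lg\lg n)$, and the third by at most $O(\lg(1/\epsilon))$ for fixed $\epsilon$. With [RV94], they give a nearly exponential gap between deterministic and randomized parallel time for row maxima.

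Section 3 matches the lower bound in every fixed dimension, given a polylogarithmic surplus of processors. The exponent $d-1$ then drops to $1$. This answers the question of [AP88] in Valiant's model for that range of processors. It does not give a PRAM algorithm.

Section 4 matches the lower bound in two dimensions for every $p\le n^2$. Table 1 lists some special cases.

| problem | resources | rounds |
|---|---|---|
| row maxima | $O(n)$ comparisons in all | $\Theta(\lg n)$; upper bound also in [Di26] |
| row maxima | $p=n$ | $\Theta(\lg n/\lg\lg n)$ |
| plane maxima, fixed $d$ | $p=n\lg^c n$, fixed $c\ge c_d$ | $\Theta(\lg n/\lg\lg n)$ |
| plane maxima, fixed $d$ | $p=n^{1+\epsilon}$, $0<\epsilon\le1$, $n$ large | $\Theta(1/\epsilon)$ |

Table 1: Deterministic Results in Valiant's Model

## 2 Lower Bounds

### 2.1 Basic Definitions

An array is indexed by a product $P_1\times\dots\times P_d$ of ordered sets, called its *sides*. A *box* is a product of subsets of the sides; these need not be intervals. We write $\langle\cdots\rangle$ for the smallest box containing the listed points and sets.

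A point $x$ is *better* than $y$, written $x\succ y$, if its entry is larger, or if the entries tie and $x$ is lexicographically first. *Plane* $i$ consists of the points with $x_1=i$. The *plane maxima problem* asks for the best point of each plane.

Every array of dimension at most one is *totally monotone*. For $d\ge2$, an array is totally monotone if all its planes are, and

> **(M)** for every nonempty box $U\subseteq P_2\times\dots\times P_d$, the best point of $\{i\}\times U$ is coordinatewise nondecreasing in $i$.

It suffices to check (M) on boxes spanned by two points. This is therefore the definition of [AP88], with sides of length one allowed in the subarrays, in keeping with their remark that lower-dimensional subarrays inherit the property. Our lower bounds hold whether or not such sides are allowed.

A *slice* is obtained by fixing some of the coordinates $2,\dots,d$. Slices and restrictions to boxes are totally monotone.

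In a round of the *probe model*, an algorithm reads a set of entries. In a round of *Valiant's model*, it compares a set of pairs of entries. With $p$ processors, the set has at most $p$ members. All other computation is free. A lower bound for probes therefore holds, up to constants, in Valiant's model and on any PRAM whose processors obtain one entry per step from an oracle.

### 2.2 Two-Dimensional Arrays

**Theorem 2** *A deterministic $r$-round algorithm for the row maxima of $n\times n$ inverse Monge arrays makes at least $(n-1)\lfloor n^{1/r}\rfloor$ probes in the worst case.*

**Proof** We use the arrays (1). Let $R=\lfloor n^{1/r}\rfloor$. The adversary keeps an interval $I$ of rows, initially $[1,R^r]$, and a set of *free* thresholds, initially all of them. It maintains two conditions:

- every fixed threshold exceeds $\max I$;
- the answers so far allow each free threshold to take any value in $I\cup\{1+\max I\}$.

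Given a round of probes, it cuts $I$ into $R$ equal intervals and replaces $I$ by the one receiving the fewest probes. For every free column $j$ probed in a row of the new $I$, it fixes $\theta_j=1+\max I$. Columns that remain free were probed only outside $I$. Thus all answers are determined, and both conditions persist.

After $r$ rounds, $I$ is a single row $i$. If $Q$ probes were made, at most $Q/R$ thresholds are fixed. Suppose some threshold is still free. Setting all free thresholds to $i+1$ puts the maximum of row $i$ in column $0$, and setting them to $i$ does not. Hence a correct algorithm has $Q/R\ge n-1$. ■

**Corollary 3** *With $p$ processors, deterministic computation of row maxima takes*

$$
\Omega\left(\frac np+\frac{\lg n}{\lg(2+p\lg n/n)}\right)
$$

*rounds. With $O(n)$ probes in all, it takes $\Omega(\lg n)$ rounds. Both bounds hold for plane maxima in every dimension $d\ge2$.*

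**Proof** For $n\ge2$, Theorem 2 gives $Q\ge n^{1+1/r}/4$, which proves the second claim. Since $Q\le pr$, we have $r\ge n/(4p)$. Also, either $r>\lg n$ or $n^{1/r}\le4p\lg n/n$. For $d>2$, let the entries ignore the coordinates after the second. ■

### 2.3 Multidimensional Arrays

The entries of (1) have up to $\Theta(n\lg n)$ bits. If only total monotonicity is required, we can use small entries and also make the bound grow with $d$.

Consider boxes $\{1,\dots,n\}^d=B_0\supset B_1\supset\dots\supset B_L=\emptyset$. The step from $B_\ell$ to $B_{\ell+1}$ has a sign $s_\ell$ and is of one of three kinds:

- delete a proper initial segment of one of the first $d-1$ sides ($s_\ell=-1$);
- delete a proper final segment of one of those sides ($s_\ell=+1$);
- delete any nonempty subset of the last side ($s_\ell=0$).

For $x\in B_\ell\setminus B_{\ell+1}$, call $\ell$ the *level* of $x$ and put

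$$
a(x)=3dn\ell+s_\ell\,(x_1+\dots+x_d).\qquad(2)
$$

A point of higher level is always better. Since $L\le dn$, the entries have magnitude $O(d^2n^2)$.

**Lemma 4** *The array (2) is totally monotone.*

**Proof** Fix $t<d$, values $x_1,\dots,x_{t-1}$, and a nonempty box $U$ in the coordinates after $t$. We must show that the best point of $U$ is nondecreasing in $x_t$.

Let $U_\ell$ be the part of $U$ lying in the last $d-t$ sides of $B_\ell$. Let $\ell^*$ be the largest $\ell$ such that $U_\ell\neq\emptyset$ and $x_1,\dots,x_{t-1}$ lie in their sides of $B_\ell$. The $t$-th side of $B_{\ell^*}$ is a nonempty interval. All $x_t$ in this interval have the same best point, and it lies in $U_{\ell^*}$.

A value $x_t$ before the interval was deleted at a step $\ell<\ell^*$ of sign $-1$. Its best point is the least corner of $U_\ell$. As $x_t$ increases, $\ell$ does not decrease. These corners are therefore nondecreasing, and each is at most every point of $U_{\ell^*}$.

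Symmetrically, the values after the interval select the greatest corners of successively larger boxes containing $U_{\ell^*}$. ■

**Theorem 5** *Let $d\ge2$. A deterministic $r$-round algorithm for the plane maxima of $d$-dimensional totally monotone arrays of side $n$ makes at least $\frac12(n-1)(n/2)^{(d-1)/r}$ probes in the worst case. This holds even for integer entries of magnitude $O(d^2n^2)$, and even if only the position of the overall maximum is wanted.*

**Proof** Put $b=\lfloor\lg n\rfloor$ and $R=2^{\lfloor(d-1)b/r\rfloor}\ge\frac12(n/2)^{(d-1)/r}$. The adversary builds the sequence of boxes as it goes. It first shortens the first $d-1$ sides to length $2^b$.

In each round, it cuts the product of those sides into $R$ congruent products of intervals. It shrinks to the piece receiving the fewest probes. It then deletes from the last side every value used by a probe in that piece. No probed point now lies in the current box, so (2) determines every answer.

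After $Q$ probes, at most $Q/R$ values have left the last side. Suppose two values $k,k'$ remain, and let $u$ be any surviving choice of the first $d-1$ coordinates. The sequence can be continued so that its last nonempty box is either $\{(u,k)\}$ or $\{(u,k')\}$. That point is then the overall maximum, and in particular the maximum of plane $u_1$. Hence $Q/R\ge n-1$. ■

It remains open whether Theorem 2 holds for Monge arrays with polynomially bounded integer entries.

## 3 Plane Maxima in Few Rounds

We now show that Corollary 3 is tight in every fixed dimension when $p\ge n\lg^{c_d}n$. Given an arbitrary set of candidate points, we will dispose of all but an $\epsilon$ fraction of them in a constant number of rounds.

The method is random sampling in the manner of [CS89, RV94]. However, each sample is drawn only after the adversary has been forced to commit itself. An algorithm that withstands such an adversary can be made deterministic, as is familiar from on-line computation [BBKTW94].

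### 3.1 Sampling in View of the Adversary

A *procedure* alternates rounds of comparisons with independent random draws from finite distributions. The adversary sees each draw as soon as it is made, and may give any answers consistent with a valid input. Probability bounds must hold against every adversary. Assertions about the input must hold for every input consistent with the answers. When procedures run side by side, each treats the others as part of its adversary.

The *parameters* of a procedure are an index set with sides of length at most $n$, a distribution on that set, an error $\epsilon\le1/2$, and a number $q$ of arrays, which is $1$ unless stated. The distributions of all draws will depend only on the parameters.

An object is *oblivious* if it is a function of the parameters and the draws, and not of the answers. A number is *small* if it is at most $(2q\lg(2n)/\epsilon)^c$, where $c$ depends only on the dimension. A procedure is *cheap* if its number of rounds depends only on the dimension and it makes at most $n$ times a small number of comparisons.

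The first lemma is a form of approximate sorting by expanders [Pi87, AA88].

**Lemma 6** *Let $\lambda$ be a distribution on at most $n$ items with an unknown total order. A cheap procedure draws a fixed small number of independent samples from $\lambda$ and compares them with all items. The expected weight of the items better than the best sample is at most $\epsilon$.*

**Proof** Put $h=\lceil\lg n\rceil+1$ and $N=\lceil16hn/\epsilon\rceil$. Replace item $i$ by $\lfloor N\lambda(i)\rfloor$ copies, ordered among themselves by a fixed rule. Take a graph on the copies with $O(N^2\lg N/n)$ edges in which any two disjoint $n$-sets are joined by an edge. A random graph with edge probability $\min(1,3\ln N/n)$ shows that one exists. In the first round, compare along its edges.

Fix any order consistent with the answers. Cut its best $6hn$ copies into layers $L_1,\dots,L_h$ of size $6n$, best first. We define sets $G_t\subseteq L_t$ with $|G_t|>5n$, starting from $G_h=L_h$.

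Let $X$ be a largest subset of $L_t$ that has size at most $2n$ and has at most $2|X|$ neighbors in $G_{t+1}$. Any $n$ copies in $L_t$ have more than $4n$ neighbors there, so $|X|<n$. Put $G_t=L_t\setminus X$. By maximality, every nonempty $Y\subseteq G_t$ with $|Y|\le n$ has more than $2|Y|$ neighbors in $G_{t+1}$.

It follows that descending paths from any copy in $G_1$ reach at least $n$ copies in $L_h$. They therefore reach all but fewer than $n$ of the copies below $L_h$. So, in *every* consistent order, fewer than $6hn+n$ copies are better than this copy. Allowing for rounding, the better items have weight at most $(6hn+2n)/N\le\epsilon/2$.

The items represented in $G_1$ have weight at least $5n/N$. Only now draw $\lceil(N/n)\ln(2/\epsilon)\rceil$ samples. They miss these items with probability at most $\epsilon/2$. ■

### 3.2 Two Procedures

Each procedure below receives a distribution $\mu$ on the index set and *marks* some points. In each, we require that an independent point $x\sim\mu$ be unmarked with probability at most $\epsilon$.

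**Dominate**$(d)$ receives one totally monotone $d$-dimensional array. It outputs a point $b(i)$ in each plane $i$, such that

- $x\preceq b(x_1)$ for every marked $x$;
- $b(i)$ belongs to a small oblivious set $Z(i)$.

**Stabilize**$(d)$ receives $q$ totally monotone $d$-dimensional arrays on a common index set. It outputs points $c^1,\dots,c^q$, spanning a box $W$, such that

- in array $s$, the point $c^s$ is best in $W$, and also best in $\langle W,x\rangle$ for every marked $x$;
- $W$ lies in a small oblivious box.

Dominate$(1)$ and Stabilize$(0)$ are trivial, since each plane or array is then a single point. The next two lemmas supply the induction.

**Lemma 7** *Let $d\ge2$. If Stabilize$(d-1)$ and Dominate$(e)$ for all $e<d$ have cheap implementations, so does Dominate$(d)$.*

**Proof** Build a balanced binary search tree on $P_1$, with $h\le\lg(2n)$ levels. Node $v$ has an interval $I_v$ with middle element $g_v$. Its children receive the two parts of $I_v\setminus\{g_v\}$.

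Put $\tau=\epsilon/(2dn)$. For $t\ge2$, call $k\in P_t$ *heavy at $v$* if $\mu(x_1\in I_v,\ x_t=k)\ge\tau$, and *light* otherwise. Let $C_v$ be the box whose first side is $I_v$ and whose other sides are the heavy values.

At every node with $\mu(C_v)>0$, do the following in parallel. Each call uses error $\epsilon/(2^dh)$ and the appropriate projection of $\mu$ conditioned on $C_v$.

1. Run Stabilize$(d-1)$ on plane $g_v$ of $C_v$, obtaining a point $c_v$.
2. For each nonempty $S\subseteq\{2,\dots,d\}$, run Dominate on the slice of $C_v$ that agrees with $c_v$ on $S$.

Let $b(i)$ be the best among the first point of plane $i$ and all points output for that plane in step 2. Each output is determined by a member of the oblivious box from step 1 and a member of an oblivious set from step 2. Since $i$ lies in at most $h$ intervals, $b(i)$ belongs to a small oblivious set.

The sides of $C_v$ have length at most $|I_v|+\mu(x_1\in I_v)/\tau$. These bounds sum to at most $h(n+1/\tau)$, so the procedure is cheap.

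*Marking.* Call $x\in C_v$ *aligned at $v$* if it is strictly less than $(g_v,c_v)$ in all $d$ coordinates, or strictly greater in all. Mark $x$ if, for some processed node $v$ with $x\in C_v$, it is not aligned at $v$ and all calls at $v$ marked its projections.

Let $x=(i,z)$ be marked at $v$, and let $(i,y)$ be the best point of $\{i\}\times\langle z,c_v\rangle$. In plane $g_v$, the best point of $\langle z,c_v\rangle$ is $c_v$. By (M), we have $y\le c_v$, $y=c_v$, or $y\ge c_v$ according as $i<g_v$, $i=g_v$, or $i>g_v$.

If $y$ shared no coordinate with $c_v$, then $y$ would equal $z$ and $x$ would be aligned. Hence $(i,y)$ is the projection of $x$ onto one of the slices in step 2. This gives $x\preceq(i,y)\preceq b(i)$.

*Error.* There are $2^{d-1}$ calls per node, and $\sum_v\mu(C_v)\le h$. So the probability that a call at some node with $x\in C_v$ fails to mark the projection of $x$ is at most $\epsilon/2$.

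Any other unmarked $x$ of positive weight is aligned at every $v$ with $x\in C_v$. Follow the tree from the root toward $x_1$, and let $v$ be the first node with $x\notin C_v$. Such a node exists, because $x$ cannot be aligned when $g_v=x_1$. Some value $x_t$ is light at $v$.

The pair $(t,x_t)$ alone determines $v$. Indeed, start at the root, turn at each node $u$ by comparing $x_t$ with coordinate $t$ of $c_u$, and stop when $x_t$ is light. Thus each of the at most $dn$ pairs accounts for weight less than $\tau$, for a total of at most $\epsilon/2$. ■

The difficulty in Stabilize is that the coordinates of a newly found point may combine with those of $x$ to give a still better point. Obliviousness lets us guard against these combinations before the new point is found.

**Lemma 8** *Let $d\ge1$. If Stabilize$(d-1)$ and Dominate$(e)$ for all $e\le d$ have cheap implementations, so does Stabilize$(d)$.*

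**Proof** Let $\mu_1$ be the first marginal of $\mu$, and put $\eta=\epsilon/5$. Let $M$ be the number of samples in Lemma 6 for error $\eta/q$, and put $R=\lceil dq^2M/\eta\rceil$.

Let $\Gamma$ consist of the two ends of $P_1$ and the $R$ quantiles of $\mu_1$. Each *gap*, meaning the set of values strictly between consecutive members of $\Gamma$, has weight at most $1/R$. Put $q'=q|\Gamma|$.

*Step 1.* Run Stabilize$(d-1)$ jointly on the planes $g\in\Gamma$ of all $q$ arrays. Its distribution $\mu'$ and error $\delta$ are specified below. Let $w^{s,g}$ be the output for plane $g$ of array $s$, and let $W'$ be the box spanned by these $q'$ points.

*Step 2.* A *pattern* says, for each $t\ge2$, either that coordinate $t$ is free or that it equals $w^{s,g}_t$ for a named pair $(s,g)$. For each array and each pattern, run Dominate on the resulting slice. Use the projection of $\mu$ and error $\eta/(q(q'+1)^{d-1})$. Let $b^s(i)$ be the best of the outputs in plane $i$ of array $s$.

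*Step 3.* For each $s$, apply Lemma 6 to the items $b^s(i)$, with weights $\mu_1$ and error $\eta/q$. Let $b^s=(i_s,y^s)$ be the best sample. Let $T\subseteq P_1$ be the set of all sampled planes, from $qM$ draws. Put

$$
V=\{i_1,\dots,i_q\}\times\langle W',y^1,\dots,y^q\rangle,
$$

and output the best point $c^s$ of $V$ in each array $s$. Then $W\subseteq V$, so $c^s$ is best in $W$.

*The parameters of Step 1.* For $t\ge2$, collect the $t$-th coordinates of the points in the sets $Z(i)$, $i\in T$, over all calls of Step 2 in which $t$ is free. Let $Y$ be the box with these sides. Then $y^s\in\langle W',Y\rangle$ for every $s$.

The entries of the slices depend on Step 1, but the parameters of the calls do not. Hence $Y$ is small, it is a function of the draws of Steps 2 and 3, and its distribution does not involve $\mu'$ or $\delta$.

Draw $(i,z)\sim\mu$ independently of $Y$, and define $\mu'$ as the distribution of a uniform point of $\langle Y,z\rangle$. Let $K$ be a small upper bound on the size of this box, and put $\delta=\eta/K$.

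All three steps are now cheap. If $Z'$ is the oblivious box of Step 1, then $W$ lies in the small oblivious box $T\times\langle Z',Y\rangle$.

*Marking.* By (M) applied to $W'$, the point $w^{s,g}$ is nondecreasing in $g$. For the gap between $g$ and $g'$, call the open interval $(w_t^{s,g},w_t^{s,g'})$ its *$(s,t)$-window*. A point $z$ *meets* the gap if $z_t$ lies in the gap's $(s,t)$-window for some $s,t$. For fixed $s,t$ the windows are disjoint, so a point meets at most $dq$ gaps.

Mark $x=(i,z)$ if all of the following hold:

1. Step 1 marked every point of $\langle Y,z\rangle$.
2. Every call of Step 2 marked the projection of $x$.
3. $b^s(i)\preceq b^s$ for every $s$.
4. $z$ meets no gap containing a member of $T$.
5. No $y^s$ meets a gap containing $i$.

Each condition fails with probability at most $\eta$. For the first, $(Y,z)$ is independent of the marks of Step 1, so the probability is at most $K\delta$. The second and third follow from the union bound. For the fourth, $T$ is independent of $W'$ and $z$, which gives the bound $qM\cdot dq/R$. For the fifth, $i$ is independent of the whole run, which gives $q\cdot dq/R$.

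*Correctness.* Let $x$ be marked, fix an array $s$, and put $U=\langle W',y^1,\dots,y^q,z\rangle$. Then

$$
\langle V,x\rangle=\{i_1,\dots,i_q,i\}\times U.
$$

Every point of $U$ lies in $\langle W',u\rangle$ for some $u\in\langle Y,z\rangle$. By condition 1, $w^{s,g}$ is therefore the best point of $U$ in each plane $g\in\Gamma$.

Now consider the best point of $\{j\}\times U$, for any $j$. By (M), each of its coordinates $t\ge2$ either belongs to the corresponding side of $W'$ or lies in the $(s,t)$-window of a gap containing $j$.

If $j\in\{i_1,\dots,i_q\}$, condition 4 shows that this point lies in $V$. If $j=i$, condition 5 shows that it lies in $\{i\}\times\langle W',z\rangle$. In that case it is the projection of $x$ onto a slice of Step 2, and by conditions 2 and 3 it is no better than $b^s\in V$.

Hence $c^s$ is best in $\langle V,x\rangle$, which contains $\langle W,x\rangle$. ■

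### 3.3 Removing the Random Draws

**Theorem 9** *For each fixed $d\ge2$ there is a constant $c_d\ge1$ with the following property. For $n\lg^{c_d}n\le p\le n^2$, the deterministic complexity in Valiant's model of the plane maxima problem for $d$-dimensional totally monotone arrays with sides at most $n$ is $\Theta(\lg n/\lg(p/n))$ rounds.*

**Proof** Corollary 3 gives the lower bound.

By Lemmas 7 and 8, Dominate$(d)$ takes a constant number of rounds and at most $n(2\lg(2n)/\epsilon)^c$ comparisons, for some $c\ge1$. Put $\epsilon=(n/p)^{1/(2c)}$ and $c_d=6c$. For $n\ge4$, we have $\epsilon\le1/2$ and the number of comparisons is at most $p$.

Run the procedure up to $k=\lfloor d\lg n/\lg(1/\epsilon)\rfloor+1$ times. Each time, let $\mu$ be uniform on the points not yet marked, and stop if there are none. Against every adversary, the expected number of points never marked is at most $n^d\epsilon^k<1$.

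This process is a finite game of perfect information. Define the value of a position as the largest expected final number of unmarked points that an adversary can achieve from it. No answer increases the value, and every draw has an outcome that does not increase it. The deterministic algorithm always chooses such an outcome. Its final count is an integer less than $1$, so every point is marked.

The maximum of plane $i$ is thus the best of its at most $k$ outputs $b(i)$. Another $k$ rounds find it, and $k=O(\lg n/\lg(p/n))$. ■

It remains open whether the factor $\lg^{c_d}n$ can be removed for $d\ge3$, and whether a deterministic PRAM can attain the same time.

## 4 Row Maxima with Fewer Processors

In two dimensions we can remove the surplus of processors. The first lemma combines Megiddo's pairing technique [Me83] with a backtracking search shared by many thresholds. Binary searches of this kind appear in [GGKLS93] and [Di26]. The second lemma eliminates columns by means of inversions, as in [BFS95, Di26]. We need many-way versions of both ideas.

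Let $A$ and $B$ be sets of columns, with $A$ entirely to the left of $B$. The rows in which the best entry of $A\cup B$ lies in $A$ form an initial segment. Call its length the *cut* of $A$ and $B$.

**Lemma 10** *Suppose there are $m$ rows and $|A|,|B|\le s$. For any integer $\rho\ge2$, the cut $\xi$ of $A$ and $B$ can be found in $O(s+\log_\rho m)$ rounds of $O(\rho)$ comparisons.*

**Proof** Any pair of columns has its own cut. Call the pair *settled* if we know that its cut is less than $\xi$, or know that it is greater. One known column of a settled pair then loses in both rows $\xi$ and $\xi+1$, where these exist. Deleting that column does not change $\xi$.

Take a balanced $\rho$-ary tree of intervals on $\{0,\dots,m\}$, and continue each leaf by an infinite path of copies of itself. We maintain a node $v_0$ containing $\xi$. We stop when $v_0$ is a singleton or only one column remains.

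A pass forms the remaining columns into $k$ pairs, with at most one left over, and scans the pairs using an initially empty stack. The pair at height $u$ has its cut in a child $v_u$ of $v_{u-1}$. Let $h$ be the current height. One round locates the next pair's cut to the left of $v_h$, to its right, or in one of its children.

- If the cut lies in a child, push the pair.
- If it lies outside $v_h$ and $h=0$, the pair is settled.
- Otherwise, pop the top pair. Set the two pairs aside as a *couple*, with a half-integer known to separate their cuts.

After the scan, compare $\xi$ with the median of these half-integers. This settles a pair in at least half of the couples. If $h>0$, also locate $\xi$ relative to $v_{\lceil h/2\rceil}$. If it lies inside, make that node the new $v_0$. Otherwise, at least $h/2$ stacked pairs are settled. These tests require at most three row maxima among the $O(k)$ remaining columns.

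The pass takes $O(k)$ rounds. The number of columns deleted plus the number of levels descended is at least $k/4$. Before the last pass, these gains total $O(s+\log_\rho m)$, and the last pass takes $O(s)$ rounds. ■

**Lemma 11** *Let $n$ be large, let $\sqrt n\le N\le n$, and let $2\le\rho\le\sqrt{\lg n}$ be an integer. A row maxima problem with sides at most $N$ reduces to one with sides at most $N/\rho$, using $O(\lg n/\lg\rho)$ rounds and $O(N\rho^2)$ comparisons in all.*

**Proof** Keep every $2\rho$-th row, and put $s=\lceil\lg n/\lg\rho\rceil$. Divide the columns into *bundles* of $s$ consecutive columns, and the bundles into *groups* of $16\rho$ consecutive bundles.

Apply Lemma 10 to every two bundles in the same group. This takes $O(s)$ rounds and $O(N\rho^2)$ comparisons. For each bundle $A$, it gives the interval $I_A$ of kept rows in which $A$ holds the best entry of its group. Delete the bundles whose intervals are empty.

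Say that $A$ *conflicts* with a bundle $B$ to its right if $\min I_A\ge\max I_B$. To resolve a conflict, find which bundle is better in row $\min I_A$. If it is $B$, then $A$ loses throughout $I_A$. If it is $A$, then $B$ loses throughout $I_B$. So $O(s)$ comparisons in $O(\lg s)$ rounds delete one bundle.

Repeatedly take a maximal matching of conflicts and resolve it, stopping when the matching has fewer than $N/(16\rho s)$ edges. This takes $O(\rho)$ iterations and $O(N)$ comparisons.

Retain all columns of the bundles in the final matching, and of the first and last unmatched bundles in each group. These number at most $N/(4\rho)+2s\le N/(2\rho)$.

The other bundles have pairwise disjoint intervals. This is clear within a group. If $A$ and $B$ lie in different groups, with $A$ on the left, choose unmatched bundles $A'$ after $A$ and $B'$ before $B$ in their respective groups. Since $A'$ and $B'$ do not conflict,

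$$
\max I_A<\min I_{A'}<\max I_{B'}<\min I_B.
$$

For such a bundle $A$, retain all its columns if $|I_A|\ge s$. Otherwise run the linear algorithm of [AKMSW87] on $I_A\times A$, in $O(s)$ steps, and retain only the columns holding row maxima. This adds at most one column per kept row. At most $N/\rho$ columns remain, and they include the maxima of all kept rows.

Once those maxima are known, monotonicity leaves $O(\rho N)$ candidates in the other rows. A maximum of at most $n$ items takes $O(\lg\lg n)$ rounds and linearly many comparisons [Va75]. The total number of rounds is $O(s+\rho\lg s+\lg\lg n)=O(s)$. ■

**Theorem 12** *For $1\le p\le n^2$, the deterministic complexity in Valiant's model of the row maxima problem for $n\times n$ totally monotone arrays is*

$$
\Theta\left(\frac np+\frac{\lg n}{\lg(2+p\lg n/n)}\right)
$$

*rounds. The same holds for inverse Monge arrays with unrestricted entries.*

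**Proof** By Corollary 3 and Theorem 9, we need only the upper bound for large $n$ and $p<n\lg^{c_2}n$. Put $\kappa=2+p\lg n/n$, so that $\lg\kappa=O(\lg\lg n)$.

Apply Lemma 11 repeatedly, with $\rho=2^{e_0},2^{e_1},\dots$. Here $e_0=6+\lfloor\frac13\lg\kappa\rfloor$ and $e_{t+1}=\lceil5e_t/4\rceil$, except that every exponent is capped at $\lfloor\frac12\lg\lg n\rfloor$. Stop when the sides are at most $n/\lg^{c_2+1}n$. Only $O(1)$ applications use the cap.

The round bounds sum to $O(\lg n/\lg\kappa)$. Successive comparison bounds have ratio $2^{2e_{t+1}-3e_t}\le1/2$, so they sum to $O(n\kappa^{2/3})$. Theorem 9, with $n/\lg n$ processors, solves the remaining problem in $O(\lg n/\lg\lg n)$ rounds and $O(n)$ comparisons.

Finally, split each round into rounds of at most $p$ comparisons. This adds $O(n\kappa^{2/3}/p)$ rounds. If $\kappa\le4$, that is $O(n/p)$. Otherwise $n/p\le2\lg n/\kappa$, and it is $O(\lg n/\kappa^{1/3})=O(\lg n/\lg\kappa)$. ■

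With $n$ processors, then, the $\lg n$ rounds of [AP88] can be reduced by a factor of $\Theta(\lg\lg n)$ and no more. It remains open whether a deterministic CRCW-PRAM can make the same gain.
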